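# The Price of a Soft Marginal Penalty in Outlier-Robust DRO: Sharp Bias Exponents for Gaussian Means under Moment Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributionally Robust Optimization (DRO) based on Unbalanced Optimal Transport (UOT) suppresses outliers by combining a Kullback–Leibler (KL) penalty with prior knowledge. We determine how accurately this can estimate the mean of $N(\mu,I_d)$, $\|\mu\|\le1$, under a small total variation contamination $\varepsilon$ and with infinitely many samples. The prior may be any convex function of the moments up to an even order $p$, and the solution may be post-processed arbitrarily. We prove that the bias is $\Omega(\varepsilon^{1-1/(2p)})$ in two settings. The first covers every smooth divergence and the quadratic transport cost, provided that the prior accepts $N(0,I_d)$ and that the dual scores are convex when transport is used. The second covers KL reweighting without transport, with convex scores and no such condition on the prior, in sufficiently high dimension. A KL-based convex program attains this rate with a dimension-free constant, so the optimal exponents are $3/4,7/8,11/12,\dots$. With hard mass removal in place of KL, the same program has bias $O(\varepsilon\sqrt{\log(1/\varepsilon)})$ already for $p=2$.

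## 1 Introduction

Suppose that a learner wants to minimize an expected loss under a clean distribution, but an $\varepsilon$ fraction of the data has been replaced by outliers. Nietert, Goldfeld and Shafiee [2] treat this problem by Wasserstein DRO with a moment constraint, allowing an $\varepsilon$ fraction of the mass to be discarded. Wang, Shen, Zavlanos and Johansson [1] replace the hard removal by a KL penalty. Their method, UOT-DRO, gives each data point a weight that is exponential in a score formed from the loss and a prior function. They establish duality and an optimization guarantee, and support the robustness of the method by experiments.

Whether the soft penalty costs any accuracy is not addressed in [1]. Gaussian mean estimation is a natural test. Its minimax bias is of order $\varepsilon$ [3], and efficient algorithms achieve $O(\varepsilon\sqrt{\log(1/\varepsilon)})$ [4, 5]. Since a single fixed prior function may simply be a poor choice, we also let the method optimize its score, as it does when moment constraints are dualized.

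Our main result is that, for moment priors of even order $p$ and under the assumptions of Section 3, the best achievable bias is
$$\Theta\big(\varepsilon^{1-1/(2p)}\big).$$
The exponent has a simple origin. To suppress outliers at distance $t$, the score must be of order one there. A polynomial of degree $p$ then has size at least of order $t^{-p}$ on the clean data, and a smooth divergence charges the square of this amount. Suppressing the outliers gains at most order $\varepsilon$. Outliers at distance $t\approx\varepsilon^{-1/(2p)}$ therefore survive, and we show that they can hide a shift of order $\varepsilon t$.

Theorem 1 proves the lower bound for every smooth divergence and every weight on a quadratic transport cost. It assumes that the prior accepts $N(0,I_d)$, and that the scores are convex if transport is used. It also shows that polynomial scores of any fixed degree $D$ do not help unless the program has more than $\varepsilon^Dd^{p+2}$ variables. Theorem 2 removes the condition on the prior for KL reweighting without transport, with convex scores and in high dimension. Theorem 3 gives the matching estimator.

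Earlier lower bounds do not detect this effect. The statistical query bound of [6] is of order $\varepsilon\sqrt{\log(1/\varepsilon)}$. The $\varepsilon\sqrt d$ bound of [7] concerns radial convex M-estimators, and Theorem 3 shows that it fails once the score is optimized. For upper bounds, the usual analysis of minimum distance estimators [8] gives only $\sqrt\varepsilon$, because a KL ball of radius $\varepsilon$ contains shifts of that size. KL projection onto moment conditions is the exponential tilting of [9], and robustness of such moment estimators in shrinking Hellinger neighborhoods is studied in [10]. Recent reweighting algorithms [11] also use exponential updates, but they optimize over a hard trimming constraint and lie outside our class.

Three ideas are borrowed. Lemma 1 is a version of Csiszár's projection inequality [12]. Perturbing the data within the optimality conditions of a convex loss comes from the elicitation literature [13, 14]. Hiding a shift by moment matching in a random direction follows [6].

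Section 2 defines the methods. Section 3 states the lower bounds, Section 4 gives the estimator, and Section 5 concludes. All proofs are in the Appendix.

## 2 Problem definition and preliminaries

Let $d\ge2$, $\gamma_\mu=N(\mu,I_d)$ and $\gamma=\gamma_0$. The clean distribution is $\gamma_\mu$ with $\|\mu\|\le1$, and the learner observes a distribution $Q$ with $\mathrm{TV}(Q,\gamma_\mu)\le\varepsilon$. We take $Q$ to have finite exponential moments of all orders; no constant depends on their size. The loss is $l(\theta,\xi)=\|\xi-\theta\|^2/2$, so the excess risk is $\|\theta-\mu\|^2/2$.

For a function $h$ and $\beta>0$, define
$$h^\beta(\zeta)=\inf_\xi\Big\{h(\xi)+\frac{\|\xi-\zeta\|^2}{2\beta}\Big\},$$
and let $T\zeta$ be the minimizer. The case $\beta=0$ means no transport, with $h^0=h$ and $T\zeta=\zeta$.

For the quadratic cost and a prior function $g$, the dual objective of [1, Theorem 2] is $\tau\log\mathbb E_Q\exp(-[(g-l)/\tau]^\beta)$, where $\tau=\lambda\beta$. Moment constraints $\mathbb E g_i\le b_i$ enter by taking $g=\|\xi\|^2/2+\sum_i\lambda_ig_i$, adding $\sum_i\lambda_ib_i$, and minimizing over $\lambda_i\ge0$. Since $\log z=\min_a\{a+ze^{-a}-1\}$, the resulting problem is to minimize $\mathbb E_Q[e^{-h^\beta}-1]+R$, where
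$$h=a+\frac{\langle\theta,\xi\rangle+\sum_i\lambda_ig_i}{\tau},\qquad R=a+\frac{\|\theta\|^2/2+\sum_i\lambda_ib_i}{\tau}.\tag{1}$$

We study all programs of this shape. Let $\mathcal P_D$ be the polynomials of degree at most $D$. A **method** consists of an affine map $u\mapsto h_u$ from $\mathbb R^k$ to $\mathcal P_D$, a convex function $R:\mathbb R^k\to\mathbb R\cup\{+\infty\}$, and an output rule. It minimizes
$$J_Q(u)=\mathbb E_Q\big[\Phi(h_u^\beta)\big]+R(u).\tag{2}$$
We call $h_u$ the **score**. Here $\Phi(s)=\varphi^*(-s)$, where $\varphi$ generates the Csiszár divergence. The function $\Phi$ is convex and nonincreasing, and KL gives $\Phi(s)=e^{-s}-1$.

At a solution $u$, the least favorable measure $P_u$ is given by
$$\int f\,dP_u=\int I_f\,dQ,\qquad I_f(\zeta)=-\Phi'\big(h_u^\beta(\zeta)\big)\,f(T\zeta),$$
with $\Phi'$ the right derivative. The output may be any function of $u$ and of those moments of $P_u$ of order at most $D$ that exist. The method and $\beta$ may depend on $d$ and $\varepsilon$.

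The **bias** is the supremum of $\|\text{output}-\mu\|$ over admissible $(\mu,Q)$ and solutions $u$. It is infinite if some admissible $Q$ has no solution of finite value. Throughout, $p\ge2$ is even and $D\ge p$.

## 3 Limits of unbalanced distributionally robust optimization

### 3.1 The problem with transport

**Assumption 1.** *The function $\Phi$ is $C^2$ near $0$, with $\Phi(0)=0$, $\Phi'(0)=-1$ and $\Phi''(0)>0$.*

This holds for the KL, reverse KL, $\chi^2$ and Hellinger divergences. By convexity, $\psi(s):=\Phi(s)+s$ is then at least a constant multiple of $\min\{s^2,|s|\}$.

**Assumption 2.** *There is $u_0$ with $h_{u_0}=0$ and $R(u_0)<\infty$ such that $R(u)\ge R(u_0)+\mathbb E_\gamma h_u$ for all $u$.*

In (1), this holds as soon as $\gamma$ satisfies the moment constraints.

**Assumption 3.** *If $\beta>0$, then $h_u$ is convex whenever $R(u)<\infty$.*

This is the concavity condition in [1, Assumption 2]. The next lemma says that any distortion of the data must be paid for by the contamination.

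**Lemma 1.** *Under Assumptions 1 and 2, the score $h$ of every solution at $Q$ satisfies*
$$\int\big[\psi(h^\beta)+h-h^\beta\big]\,dQ\le\int h\,d(Q-\gamma).\tag{3}$$
*The integrand on the left is at least $\max\{\psi(h),\,h-h^\beta\}$.*

**Theorem 1.** *Let Assumptions 1–3 hold, with any $\beta\ge0$. Suppose that either (a) all scores have degree at most $p+1$, or (b) $k\le\varepsilon^Dd^{p+2}$. There are $c,\varepsilon_0>0$, depending only on $(p,D,\Phi)$, such that for $\varepsilon\le\varepsilon_0$ the bias is at least $c\,\varepsilon^{1-1/(2p)}$.*

Both results are proved in Appendix 6.3.

### 3.2 The reweighting problem with an arbitrary prior

One could try to escape Theorem 1 by distorting even the clean data, for example with a fixed penalty $\lambda_2\|\xi\|$ or $\lambda_2\|\xi\|^2$ as in [1], or by discarding all points outside a ball. In high dimension this does not help.

**Theorem 2.** *Let $\Phi(s)=e^{-s}-1$ and $\beta=0$. Replace the score in (2) and in $I_f$ by $h_*+h_u$, where $h_u\in\mathcal P_p$ and $h_*:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ is a fixed Borel function that is finite on some ball. Suppose that $h_*+h_u$ is convex whenever $R(u)<\infty$. There are $c,\varepsilon_0>0$, depending only on $(p,D)$, such that for $\varepsilon\le\varepsilon_0$ and $d\ge d_0(\varepsilon,p)$ the bias is at least $c\,\varepsilon^{1-1/(2p)}$.*

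The proof, in Appendix 6.4, does not use Assumption 2. Either the weights concentrate on a rare set, which the adversary controls, or they are nearly constant along some plane, in which outliers can hide.

## 4 Algorithm design

For a polynomial $q$, write $\bar q(m)=\mathbb E_{\gamma_m}q$. Let
$$\mathcal C=\{q\in\mathcal P_p:\ q\text{ convex},\ q\ge0,\ \mathbb E_\gamma q\le c_p\}.$$
The constant $c_p>0$ is chosen so that $\|\nabla\bar q(m)\|\le1/2$ and $\|\nabla^2\bar q(m)\|\le1/2$ for $q\in\mathcal C$ and $\|m\|\le4$. By Appendix 6.1, it can be taken independent of $d$. For $a\in\mathbb R$, $\|\theta\|\le3$ and $q\in\mathcal C$, define
$$h=a+r\big(\langle\theta,\xi\rangle+q(\xi)\big),\qquad R=a+r\max_{\|m\|\le4}\Big\{\langle\theta,m\rangle-\frac{\|m\|^2}2+\bar q(m)\Big\}.\tag{4}$$

---
**Algorithm 1:** UOT-DRO with an optimized moment score

**Require:** $Q$, $\varepsilon$, an even $p$, and $\beta\in[0,1]$

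1. Set $r=\sqrt\varepsilon$ and $\Phi(s)=e^{-s}-1$.
2. Minimize (2) over $(a,\theta,q)$, with $h$ and $R$ as in (4).
3. Let $\hat m$ attain the maximum in (4) at the solution.
4. Return $(1+(1+\beta)r)\,\hat m$.
---

The program is convex and has $O(d^p)$ variables. It satisfies Assumptions 1–3; for Assumption 2, take $m=0$ in (4). The last step undoes the first-order shrinkage of the clean mean.

**Theorem 3.** *There are $C,\varepsilon_0>0$, depending only on $p$, such that for all $d$ and $\varepsilon\le\varepsilon_0$, Algorithm 1 has bias at most $C\varepsilon^{1-1/(2p)}$.*

The proof is in Appendix 6.5. Theorems 1 and 2 are therefore sharp up to constants. Moreover, fix $s\in(p,p+2)$ and a small $\varepsilon$. For all large $d$, the best bias of a KL method satisfying Assumptions 2 and 3 with at most $d^s$ variables is $\Theta(\varepsilon^{1-1/(2p)})$. The optimal exponent is thus a step function of the size of the program.

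**Comparison with hard mass removal.** Take $\varphi(x)=1-x$ on $[0,1]$ and $+\infty$ elsewhere. This is a penalized form of the partial transport in [2]. It gives $\Phi(s)=-\min\{s,1\}$, which has $\Phi''(0)=0$.

**Proposition 1.** *Use this $\Phi$ in (2) and (4), with $p=2$, $\beta=0$, $a=0$ and $r=c/\log(1/\varepsilon)$ for a small absolute $c>0$. For small $\varepsilon$, the output $\hat m$ has bias $O(\varepsilon\sqrt{\log(1/\varepsilon)})$ in every dimension.*

This rate is known from [4, 5]. We prove it in Appendix 6.6 to show that the gap is caused by the divergence, since the prior is unchanged.

## 5 Conclusion

For Gaussian means with moment priors of order $p$, the best bias of KL-based UOT-DRO in the settings above is of order $\varepsilon^{1-1/(2p)}$. No fixed number of moment orders recovers what hard mass removal achieves with two. The results concern a single program in the population limit. They do not cover data-dependent preprocessing, optimized non-polynomial scores, active transport with a non-quadratic cost, or transport combined with a prior that violates Assumption 2.

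## 6 Appendix

We write $\|f\|_M$ for the $L^2(M)$ norm and use Frobenius norms for tensors. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $(p,D,\Phi)$, and $\varepsilon$ is always small enough in terms of them.

### 6.1 Auxiliary facts

**(F1)** Let $M$ be a log-concave probability measure with a density, and let $f\ne0$ have degree at most $n$. By [15],
$$\|f\|_{L^s(M)}\le C_{n,s}\|f\|_{L^1(M)},\qquad M\{|f|\le x\|f\|_{L^1(M)}\}\le C_nx^{1/n}.$$
Hence, if $M'\le M$ has mass bounded below by a constant, all $L^s$ norms of $f$ under $M$ and $M'$, for fixed $s\in[1,\infty)$, are comparable. Under Assumption 1 it also follows that
$$\int\psi(f)\,dM\gtrsim\min\{\|f\|_M^2,\|f\|_M\}.\tag{5}$$

**(F2)** If $M$ is Gaussian with covariance $\succeq I$, the Hermite expansion gives $\|\nabla f\|_M\le\sqrt n\,\|f\|_M$.

**(F3)** Let $E$ be a two-dimensional subspace, and write $\zeta=(y,x)\in E^\perp\times E$. For a measure $\nu$ on $E^\perp$ of mass at most one and $t\ge1$, put $\pi_t=\nu\otimes N(0,t^2I_E)$. Expand $f=\sum_\alpha f_\alpha(y)x^\alpha$. Equivalence of norms on bivariate polynomials gives $\|f\|_{\pi_t}^2\asymp\sum_\alpha t^{2|\alpha|}\|f_\alpha\|_\nu^2$. Since $f_0$ is orthogonal to $\langle m,x\rangle$, every unit $m\in E$ satisfies
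$$\|f\|_{\pi_1}\lesssim\|f\|_{\pi_t}\lesssim t^{\deg f}\|f\|_{\pi_1},\qquad\Big|\int f\,\langle m,\zeta\rangle\,d\pi_1\Big|\lesssim\frac{\|f\|_{\pi_t}}t.$$

**(F4)** For a convex polynomial $h$, we have $T\zeta=\zeta-\beta\nabla h(T\zeta)$. Monotonicity of $\nabla h$ and the tangent inequality give
$$\|T\zeta-\zeta\|\le\beta\|\nabla h(\zeta)\|,\qquad h-\tfrac\beta2\|\nabla h\|^2\le h^\beta\le h.$$

### 6.2 Hiding a shift

Fix $\eta\in(0,1]$ such that $\Phi$ is $C^2$ on $[-2\eta,2\eta]$. Let $P_E$ be the orthogonal projection onto $E$.

**Lemma 2.** *Let $u$ be a solution at $Q$, where $\mathrm{TV}(Q,\gamma)\le\varepsilon/4$. Suppose that $Q\ge\gamma/2+A$ for a positive measure $A$ with bounded support and mass at most $\varepsilon/4$. Let $E$ be a plane, and let $S$ be a bounded set with $\gamma(S^c)\le\varepsilon$ on which $\|P_E\zeta\|\le\varepsilon^{-1/2}$. In the setting of Theorem 1, suppose also that $|h_u^\beta|\le\eta$ on $S$ and $A$-almost everywhere. If $\delta\le\varepsilon^{3/4}$ and*
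$$\delta\,\Big|\int_SI_f\,\langle m,\zeta\rangle\,d\gamma\Big|\le\int|I_f|\,dA\tag{6}$$
*for all $f\in\mathcal P_D$ and unit $m\in E$, then the bias is at least $\delta/4$.*

*Proof.* Let $e_1,e_2$ be an orthonormal basis of $E$. By (6) and the Hahn–Banach theorem in $L^1(A)$, there are functions $|b_i|\le1$ such that the signed measures
$$z_i=\delta\,1_S\langle e_i,\zeta\rangle\gamma-b_iA$$
annihilate every $I_f$. Choose a unit vector $m=m_1e_1+m_2e_2$ for which $z=(m_1z_1+m_2z_2)/2$ has total mass zero. Since $|z|\le\gamma/2+A$, the measure $Q'=Q+z$ is a probability distribution.

Put $\mu'=\delta m/2$. We have $\|d\gamma_{\mu'}/d\gamma-1-\langle\mu',\zeta\rangle\|_\gamma\le\|\mu'\|^2$, so
$$\mathrm{TV}(Q',\gamma_{\mu'})\le\frac\varepsilon4+\frac12\Big(\|\mu'\|^2+\|\mu'\|\sqrt\varepsilon+\frac\varepsilon4\Big)\le\varepsilon.$$

Next we show that $u$ is a solution at $Q'$. Take $u'$ with $R(u')<\infty$, and set $u_s=u+s(u'-u)$ and $f=h_{u'}-h_u$. By Danskin's theorem, the integrand of (2) has right derivative $-I_f$ at $s=0$. For small $s$ it is uniformly Lipschitz in $s$ on the bounded set carrying $z$, using (F4) when $\beta>0$. Therefore
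$$J_{Q'}(u_s)-J_{Q'}(u)=J_Q(u_s)-J_Q(u)-s\int I_f\,dz+o(s)\ge o(s).$$
Convexity of $J_{Q'}$ gives $J_{Q'}(u')\ge J_{Q'}(u)$.

The moments of $P_u$ up to order $D$ also agree at $Q$ and $Q'$. One output thus serves both clean means $0$ and $\mu'$, and its error for one of them is at least $\delta/4$. ∎

### 6.3 Proofs of Lemma 1 and Theorem 1

The inequality $J_Q(u)\le J_Q(u_0)$ and Assumption 2 give $\mathbb E_Q\Phi(h^\beta)\le-\mathbb E_\gamma h$. Adding $\mathbb E_Qh$ yields (3). The integrand equals $\Phi(h^\beta)+h$, which is at least $\psi(h)$ because $\Phi$ is nonincreasing. It is at least $h-h^\beta$ because $\psi\ge0$. This proves Lemma 1.

For Theorem 1, put $t=\kappa\varepsilon^{-1/(2p)}$, where $\kappa\in(0,1]$ is a small constant chosen below. Implicit constants do not depend on $\kappa$, and we take $\varepsilon$ small enough that $t\ge1$. For a plane $E$, let $N=N(0,I+(t^2-1)P_E)$.

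**Step 1: choice of the plane.** We claim that for some $E$, every score satisfies
$$|\mathbb E_Nh-\mathbb E_\gamma h|\lesssim t^p\|\nabla h\|_\gamma.\tag{7}$$
With $Z$ standard Gaussian in $E$, Taylor's formula gives
$$\mathbb E_Nh-\mathbb E_\gamma h=\sum_{j\ge2\text{ even}}\frac{(t^2-1)^{j/2}}{j!}\big\langle\mathbb E_\gamma\nabla^jh,\ \mathbb EZ^{\otimes j}\big\rangle.$$
By (F2), $\|\mathbb E_\gamma\nabla^jh\|\lesssim\|\nabla h\|_\gamma$. This bounds the terms with $j\le p$ and proves (7) in case (a).

In case (b), let $\Pi_j$ project onto the span of the tensors $\mathbb E_\gamma\nabla^jh_u$. Its rank is at most $k$. For independent uniform unit vectors $v,v'$, the Cauchy–Schwarz inequality for the trace gives
$$\mathbb E\|\Pi_jv^{\otimes j}\|^2\le\sqrt k\,\big(\mathbb E\langle v,v'\rangle^{2j}\big)^{1/2}\lesssim\sqrt{k/d^j}.$$
For a uniformly random plane, Jensen's inequality shows that $\sum_{j=p+2}^D\|\Pi_j\mathbb EZ^{\otimes j}\|$ has mean $\lesssim\varepsilon^{D/4}\le t^{-D}$. Some plane therefore satisfies (7).

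**Step 2: the score is small.** Let $Q=(1-\varepsilon/4)\gamma+(\varepsilon/4)N$, and let $h$ be the score of a solution at $Q$. Write $\sigma_M=\|\nabla h\|_M$ for $M\in\{\gamma,N\}$. We first show that
$$\int(h-h^\beta)\,dM\gtrsim\min\{\beta\sigma_M^2,\sigma_M\}.\tag{8}$$
Assume $\beta>0$. By (F1), (F2) and Markov's inequality, with $M$-probability at least $1/2$ we have both $\|\nabla h\|\ge c_1\sigma_M$ and $\sum_{j\ge2}\|\nabla^jh\|\le C_1\sigma_M$. At such a point, a step of length $s\le1$ against the gradient gives
$$h-h^\beta\ge c_1\sigma_Ms-C_1\sigma_Ms^2-\frac{s^2}{2\beta}.$$
Taking $s$ to be a small multiple of $\min\{1,\beta\sigma_M\}$ proves (8).

By (7), the right side of (3) is $\lesssim\varepsilon t^p\sigma_\gamma$. Note that $\sigma_\gamma\lesssim\|h\|_\gamma$ and that $\varepsilon t^p\le\sqrt\varepsilon$ is small. Applying (5) and (8) to the $\gamma$ part of (3) gives
$$\|h\|_\gamma+\beta\sigma_\gamma\lesssim\varepsilon t^p\le\sqrt\varepsilon.$$
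The $N$ part of (3) then gives $\min\{x^2,x\}\lesssim\varepsilon t^{2p}=\kappa^{2p}$, both for $x=\|h\|_N$ and for $x=\beta\sigma_N$. By (F1) and (F2), the function $\rho=|h|+(1+\beta)\|\nabla h\|$ satisfies
$$\|\rho\|_{L^4(\gamma)}\lesssim\sqrt\varepsilon,\qquad\|\rho\|_{L^4(N)}\lesssim\kappa^p.$$

**Step 3: verification of (6).** Let $S$ be the intersection of $\{\rho\le\eta,\ \|P_E\zeta\|\le\varepsilon^{-1/2}\}$ with a sufficiently large ball. Then $\gamma(S^c)\lesssim\varepsilon^2$ and $N(S^c)\lesssim\kappa^2$.

On $S$ we have $|h^\beta|\le\rho$ and $\|T\zeta-\zeta\|\le\rho$, by (F4) if $\beta>0$ and trivially otherwise. Taylor's formula gives $|I_f-f|\lesssim\rho\sum_{j\ge0}\|\nabla^jf\|$ there. Hölder's inequality, (F1) and (F2) now yield
$$\|1_SI_f-f\|_\gamma\lesssim\sqrt\varepsilon\,\|f\|_\gamma,\qquad\|1_SI_f-f\|_N\lesssim\sqrt\kappa\,\|f\|_N.$$

Fix $\kappa$ small enough that the second bound and (F1) imply $\int_S|I_f|\,dN\gtrsim\|f\|_N$. The first bound, (F3) and $\sqrt\varepsilon\le1/t$ imply
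$$\Big|\int_SI_f\,\langle m,\zeta\rangle\,d\gamma\Big|\lesssim\frac{\|f\|_N}t.$$
Thus (6) holds with $A=(\varepsilon/4)1_SN$ and $\delta$ a small multiple of $\varepsilon t$. Lemma 2 finishes the proof. ∎

### 6.4 Proof of Theorem 2

Let $u_0$ be a solution at $\gamma$. Let $W=e^{-h_*-h_{u_0}}/Z_0$, normalized so that $P_0=W\gamma$ is a probability measure. Both $W$ and $P_0$ are log-concave. We omit the factor $Z_0$ from $I_f$, since it cancels in (6).

For $u$ with $R(u)<\infty$, put $h=h_u-h_{u_0}\in\mathcal P_p$. Optimality of $u_0$ gives $R(u)-R(u_0)\ge Z_0\int h\,dP_0$. If $u$ is a solution at $Q$, the inequality $J_Q(u)\le J_Q(u_0)$ therefore implies
$$\int\psi(h)\,W\,dQ\le\int hW\,d(Q-\gamma).\tag{9}$$
Put $K=8/\varepsilon$.

**Case 1: $P_0(W>K)\ge1/2$.** Markov's inequality gives $\gamma(W>K)\le\varepsilon/8$. Take $Q=\gamma$ and any plane $E$. Let $A$ be $\gamma/2$ restricted to a bounded subset of $\{W>K\}$ of $P_0$-mass at least $1/4$. Let $S$ be $\{\|P_E\zeta\|\le\varepsilon^{-1/2}\}$ intersected with a large ball.

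Here $I_f=Wf$. With $\delta=\varepsilon^{3/4}$, the left side of (6) is at most $\varepsilon^{1/4}\|f\|_{L^1(P_0)}$. By (F1), the right side is $\gtrsim\|f\|_{L^1(P_0)}$. Lemma 2 gives bias at least $\varepsilon^{3/4}/4$, which suffices.

**Case 2: $P_0(W\le K)>1/2$.** Put $t=\varepsilon^{-1/(2p)}$ and $\widetilde W=\min\{W,3K\}$. For a plane $E$, define $N$ as in Appendix 6.3. Let $U(y)$ be the standard Gaussian average of $\widetilde W(y,\cdot)$ over $E$. It is log-concave by Prékopa's theorem, and $\int U\,d\gamma\le1$.

*Choice of the plane.* Every convex set has Gaussian surface area at most $4d^{1/4}$ [16]. We also use the Gaussian inequality $\mathbb E|F-\mathbb EF|\le\sqrt{\pi/2}\,\mathbb E\|\nabla F\|$, valid for functions of bounded variation [17]. Apply it along $E$ to the indicators of the superlevel sets of $\widetilde W$, which are convex. A unit normal has mean projection at most $\sqrt{2/d}$ on a random plane. Integrating over levels, we find a plane with $\int|\widetilde W-U|\,d\gamma\lesssim Kd^{-1/4}$.

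The integrand is at most $3K$, and $dN/d\gamma$ is a function of two coordinates that does not depend on $d$. Hence, for $d\ge d_0(\varepsilon,p)$,
$$\int|\widetilde W-U|\,d(\gamma+N)\le\varepsilon.\tag{10}$$

Let $\pi_1=U1_{\{U\le2K\}}\gamma$ and $\pi_t=U1_{\{U\le2K\}}N$. These are product measures as in (F3). By (10), their mass is at least $1/2-2\varepsilon$. They lie below the log-concave measures $U\gamma$ and $UN$, so (F1) applies to them.

Put $G=\{U\le2K,\ U/2\le W\le3U/2\}$. On $\{U\le2K\}\setminus G$ we have $|\widetilde W-U|\ge U/2$, so $\pi_1(G^c)$ and $\pi_t(G^c)$ are at most $2\varepsilon$. Since $P_0\ge\pi_1/2$ on $G$, (F1) shows that polynomial norms under $P_0$ and $\pi_1$ are comparable.

*The score is small.* Let $Q=\gamma+(\varepsilon/4)(1_GN-N(G)\gamma)$, and let $u$ be a solution at $Q$. By (9) and (F3),
$$\int\psi(h)\,dP_0\lesssim\varepsilon\|h\|_{\pi_t}\lesssim\varepsilon t^p\|h\|_{P_0}=\sqrt\varepsilon\,\|h\|_{P_0}.$$
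With (5), this gives
$$\|h\|_{P_0}\lesssim\sqrt\varepsilon,\qquad\int\psi(h)\,dP_0\lesssim\varepsilon,\qquad\|h\|_{\pi_t}\lesssim1.$$

*Verification of (6).* Now $I_f=We^{-h}f$. By Markov's inequality, there is a bounded $G'\subseteq G$ with $\pi_t(G')\ge1/4$ on which $h$ is at most a constant. For $A=(\varepsilon/4)1_{G'}N$, (F1) gives $\int|I_f|\,dA\gtrsim\varepsilon\|f\|_{\pi_t}$.

Let $S$ be $\{U\le2K,\ W\le3K,\ \|P_E\zeta\|\le\varepsilon^{-1/2}\}$ intersected with a large ball. Then $\gamma(S^c)\le\varepsilon$. By (10), the measures $1_SP_0$ and $\pi_1$ differ by $O(\varepsilon)$ in total variation.

The measure $P_1=e^{-h}P_0$ is log-concave because $h_*+h_u$ is convex. Since $|e^{-h}-1|\le\psi(h)+|h|$, it differs from $P_0$ by $O(\sqrt\varepsilon)$ in total variation. By (F1), its polynomial norms are comparable to those of $P_0$. For $F=f\langle m,\zeta\rangle$, the Cauchy–Schwarz inequality gives
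$$\Big|\int_SF\,dP_1-\int F\,d\pi_1\Big|\lesssim\varepsilon^{1/4}\|F\|_{P_1+\pi_1}\lesssim\varepsilon^{1/4}\|f\|_{\pi_1}.$$
Using (F3) and $\varepsilon^{1/4}\le1/t$, we obtain $|\int_SI_f\langle m,\zeta\rangle\,d\gamma|\lesssim\|f\|_{\pi_t}/t$. Lemma 2 applies with $\delta$ a small multiple of $\varepsilon t$. ∎

### 6.5 Proof of Theorem 3

Put $\Delta=\varepsilon^{1-1/(2p)}$, so that $r^2\le\Delta\le r$. A solution exists because $(\theta,q)$ ranges over a compact set and the objective is coercive in $a$. Write $g=\langle\theta,\xi\rangle+q$, let $P$ be the least favorable measure, and put $\bar\xi=\int\xi\,dP$.

**Optimality conditions.** By the choice of $c_p$, the maximum in (4) is attained at a unique interior point, which satisfies
$$\hat m=\theta+\nabla\bar q(\hat m).\tag{11}$$
The exponential moments of $Q$ justify differentiating (2). Optimality in $a$ says that $P$ has mass one. Optimality in $q$ says that
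$$\int(q'-q)\,d(P-\gamma_{\hat m})\le0\qquad\text{for all }q'\in\mathcal C.\tag{12}$$
Optimality in $\theta$ gives $\bar\xi=\hat m+s\theta$ with $s\ge0$, where $s>0$ only if $\|\theta\|=3$. In that case (11) forces $\|\bar\xi\|\ge5/2$. Hence
$$\|\bar\xi\|<5/2\quad\Longrightarrow\quad\hat m=\bar\xi.\tag{13}$$

Write $Q=\gamma_\mu-Q_-+Q_+$, where $Q_-\le\gamma_\mu$ and both $Q_\pm$ have mass at most $\varepsilon$. Accordingly, $P=(1-\alpha)\bar P+A$. Here $A$ comes from $Q_+$ and has mass $\alpha$, and $\bar P$ is a probability measure.

**The clean part.** Since $q\ge0$, we have $(rg)^\beta\ge r\langle\theta,\zeta\rangle-5r^2$. Thus $e^{-(rg)^\beta}$ has bounded moments of every fixed order under $\gamma_\mu$. Let $f\in\mathcal P_p$ satisfy $\|f\|_\gamma\lesssim1$. Taylor's formula, (F1), (F2) and (F4) give, in every fixed $L^s(\gamma_\mu)$,
$$e^{-(rg)^\beta}f(T\zeta)=f-rfg-\beta r\langle\nabla f,\nabla g\rangle+O(r^2).$$
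By Hölder's inequality with exponent $2p$, the integral of the left side against $Q_-$ is $O(\Delta)$. Taking $f=1$ shows that $e^{-a}\le2$. After normalization,
$$\mathbb E_{\bar P}f=\mathbb E_{\gamma_\mu}f-r\,\mathrm{Cov}_{\gamma_\mu}(f,g)-\beta r\,\mathbb E_{\gamma_\mu}\langle\nabla f,\nabla g\rangle+O(\Delta).\tag{14}$$
For linear $f$, Gaussian integration by parts turns this into
$$\mathbb E_{\bar P}\,\xi=\mu-(1+\beta)r\big(\theta+\nabla\bar q(\mu)\big)+O(\Delta).\tag{15}$$

**The outlier part.** Since $(rg)^\beta(\zeta)\ge rg(T\zeta)$, we have $A\le2e^{-rg}\,T_\#Q_+$. Define the finite quantities
$$\Lambda=\sup_{\|v\|=1}\int\langle v,\xi\rangle^p\,dA,\qquad B=\Lambda^{1/p}\alpha^{1-1/p}.$$
Hölder's inequality gives $\|\int\xi\,dA\|\le B$.

The set $\{rg\ge-1\}$ has $A$-mass at most $6\varepsilon$, and on its complement $r\langle\theta,\xi\rangle<-1$. Also, $2se^{-s}\le1$ for $s\ge0$, so $\int rg\,dA\le\varepsilon$. Therefore
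$$\alpha\le6\varepsilon+(3r)^p\Lambda,\qquad\int q\,dA\le\varepsilon/r+3B.\tag{16}$$
Apply (12) with $q'$ a fixed positive multiple of $\langle v,\xi\rangle^p$. By (14) and (16),
$$\Lambda\lesssim r+B+\alpha+\|\hat m-\mu\|.\tag{17}$$

**Conclusion.** As $\alpha\le1$, (17) first gives $\Lambda\lesssim1+\Lambda^{1/p}$, so $\Lambda\lesssim1$. Then (16) gives $\alpha\lesssim\varepsilon$, and hence $B\lesssim\varepsilon^{1-1/p}\le r$. By (15), $\bar\xi=\mu+O(r)$, and (13) gives $\hat m=\bar\xi$.

A second use of (17) now yields $\Lambda\lesssim r$. Consequently,
$$B\lesssim\varepsilon^{1/(2p)}\,\varepsilon^{1-1/p}=\Delta.$$
By (11), $\theta+\nabla\bar q(\mu)=\hat m+O(r)$. Substituting in (15) gives $\hat m=\mu-(1+\beta)r\hat m+O(\Delta)$, as required. ∎

### 6.6 Proof of Proposition 1

Put $L=\log(1/\varepsilon)$ and keep the notation of Appendix 6.5. Interchanging subdifferential and expectation gives a weight $w\in[0,1]$, equal to $1$ where $rg<1$ and to $0$ where $rg>1$, such that (11)–(13) hold for $P=wQ$.

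A quadratic of bounded Gaussian $L^2$ norm has exponential tails, so $\gamma_\mu(rg\ge1)\le\varepsilon$ when $c$ is small. Hence $P=\gamma_\mu-Q'_-+A$. Here $Q'_-\le\gamma_\mu$ has mass at most $2\varepsilon$, and $A$ has mass at most $\varepsilon$ and is carried by $\{rg\le1\}$.

Gaussian tail bounds give $\int|f|\,dQ'_-\lesssim\varepsilon L^{j/2}\|f\|_\gamma$ for $f$ of degree $j\le2$. Moreover, $B\le\sqrt{\varepsilon\Lambda}$ and $\int q\,dA\le\varepsilon/r+3B$. Using (12) as before,
$$\Lambda\lesssim\varepsilon L+B+\|\hat m-\mu\|,\qquad\|\bar\xi-\mu\|\lesssim\varepsilon\sqrt L+B.$$
These bounds first give $\Lambda\lesssim1$, so $\hat m=\bar\xi$ by (13). They then give $\Lambda\lesssim\varepsilon L+\sqrt{\varepsilon\Lambda}$, so $\Lambda\lesssim\varepsilon L$. It follows that $\|\hat m-\mu\|\lesssim\varepsilon\sqrt L$. ∎
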